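# How Much Data Does Causal Search Need? A $4^d$ Threshold for Linear Normal Models with Random Coefficients and at Most $d$ Parents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coefficients of a linear causal model are random, accidental independences have probability zero. We determine, up to a polynomial factor, how much data is needed before this fact can be used. We consider acyclic normal models with $p$ variables, no latent variables, and at most $d$ parents per variable. The graph is worst case and the coefficients are random.

Under the standard Wishart prior, every procedure needs $4^d/\mathrm{poly}(d)$ observations. With fewer, there are graphs in which an edge direction is identified in the population but can be guessed only marginally better than by chance. Conversely, $4^d\,\mathrm{poly}(p)$ observations suffice whenever the coefficients are independent given the error variances, and their densities, the variances and the precisions are polynomially bounded. Under the same conditions, polynomially many observations suffice for graphs of bounded clique size, whatever their degrees.

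We also show that the search over all conditioning sets has a sharp transition. On a complete graph under the Wishart prior, its output changes from the empty graph to the correct one at $4^{p+O(\log p)}$ observations.

## 1. Introduction

Spirtes, Glymour, Scheines and Sorensen (1990) asked under what circumstances a search for causal structure is reliable. For linear normal models without latent variables, this paper carries out three tasks:

1. It proves an exponential lower bound on the sample size needed by any search procedure.
2. It gives a procedure that meets the bound up to a polynomial factor.
3. It locates the sample size below which the search over all conditioning sets loses every edge of a complete graph.

Section 2 states the results. The proofs are in the Technical Appendix.

### 1.1 The Problem

The Path Model Construction Algorithm of that report is now called SGS. Its first step joins two variables unless some conditioning set makes them independent. Its second step orients an unshielded triple $A-B-C$ as a collider unless some set containing $B$ makes $A$ and $C$ independent. The justification is that independences not implied by the graph occur only on a set of parameters of measure zero.

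The report also records a failure. Given the estimated correlations of 15 constructs from a survey of naval recruiters, the algorithm found no connections at all, although it did better on smaller subsets. The authors suspected non-normality.

There is another possible cause. Each pair among 15 variables has 8,192 conditioning sets. Take a complete graph with the prior of Section 2.1 and $\nu=3$. On average, more than 100 of these sets give a *population* partial correlation smaller than 0.01 in absolute value. None is zero, but it takes a very large sample to see that.

One might hope that only exhaustive testing suffers from such coincidences, and that a likelihood or Bayesian method would escape them. We show that no method escapes them on all graphs.

### 1.2 Earlier Work

With worst-case coefficients, no sample size is enough (Robins 2003). Finite-sample guarantees therefore usually assume that nonzero partial correlations are bounded away from zero (Zhang 2003, Kalisch 2007). Uhler et al. (2013) showed that random coefficients often violate this assumption. That leaves open whether other methods can do without it, and several have been developed under different assumptions (van de Geer 2013, Raskutti 2018). Work on unreliable tests takes the number of wrong answers as given (Harviainen 2026).

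The information-theoretic lower bounds that we know for linear normal models grow only polynomially with the number of parents (Ghoshal 2017, Gao 2022). Exponential lower bounds are known for the number of *queries* to an independence oracle (Zhang 2024). They do not limit a procedure that can reuse one sample as often as it likes.

Our algorithm borrows the removal of one variable at a time, using tests inside its Markov blanket, from Mokhtarian et al. (2021). Clique size has been used to bound the number of oracle queries by Franquesa Monés et al. (2026). What we add is a finite-sample guarantee with no assumed lower bound on partial correlations. Our second moment arguments are modeled on those for random number partitioning (Karmarkar 1986, Borgs 2001).

## 2. Results

We address three questions:

1. How much data does every procedure need?
2. Does some procedure succeed with about that much?
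3. What does the exhaustive search do when it has less?

The polynomial factors below have not been optimized.

### 2.1 Random Coefficients

Let $G$ be a directed acyclic graph on a set $V$ of $p$ variables. We write its equations as

$$\xi_{vv}X_v+\sum_{u\in\mathrm{pa}(v)}\xi_{vu}X_u=e_v ,$$

where the $e_v$ are independent standard normal variables and $\xi_{vv}>0$. Thus $1/\xi_{vv}$ is the error standard deviation, and $-\xi_{vu}/\xi_{vv}$ is the path coefficient.

Let $\Xi=(\xi_{vu})$. The precision matrix is $K=\Xi^{\mathsf T}\Xi$ and the covariance matrix is $\Sigma=K^{-1}$. The parameters are drawn once from a prior, and then $N$ independent observations are drawn from $N(0,\Sigma)$. Probabilities refer to both draws. Two graphs are **equivalent** if they have the same d-separations.

**Definition.** For $L\ge1$, a prior is **$L$-regular** if:

1. given the diagonal of $\Xi$, the edge coefficients $\xi_{vu}$ are independent, with densities at most $L$;
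2. with probability at least $1-2/p$, all diagonal entries of $\Sigma$ and $K$ are at most $L$.

**Definition.** Fix an integer $\nu\ge3$. Under the **Wishart prior**, all parameters are independent, with $\xi_{vu}\sim N(0,1)$ for each edge and $\xi_{vv}^2\sim\chi^2_{\nu+|\mathrm{pa}(v)|}$.

This is the prior behind the usual Bayesian score for normal networks. It gives equivalent graphs the same distribution of $\Sigma$, so it carries no hidden information about direction (Geiger 2002). It is $p^2$-regular for large $p$ (Lemma 1). Constants in $O(\cdot)$ may depend on $\nu$.

### 2.2 Limits on Every Procedure

**Theorem 1:** Let $d$ be sufficiently large, $p\ge d+1$, and $N\le 4^d/d^{13}$. Let $A,B$ be two of the variables. There are families $\mathcal A$ and $\mathcal B$ of graphs, with at most $d$ parents per variable, such that:

1. Every graph equivalent to a member of $\mathcal A$ contains $A\to B$, and every graph equivalent to a member of $\mathcal B$ contains $B\to A$.
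2. Draw a graph uniformly from either family, with parameters from the Wishart prior. The law of the sample is within total variation distance $O((\log d)^{-1/2})$ of its law under one fixed graph, which is complete on $d+1$ variables and has no other edges.

Consequently, if the family is chosen by a fair coin, no procedure gives the direction of the edge with probability above $\tfrac12+O((\log d)^{-1/2})$.

The procedure may know the prior and both families, and may use unlimited computation. The difficulty is not caused by weak edges or an ill-conditioned covariance matrix. By Theorem 3 below, polynomially many observations recover the same graphs if the time order is supplied.

Each graph in Theorem 1 is a clique with one edge missing. Recovering the graph stays hard when many edges are missing.

**Theorem 2:** Let $1\le m\le p/2$ and $N\le (m+1)^{2p/m}/p^{10}$. There is a family of graphs, each with exactly $m$ nonadjacent pairs, on which every procedure recovers the equivalence class with average probability $O(p^{-1/2})$ under the Wishart prior.

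This bound exceeds every polynomial in $p$ whenever $m=o(p)$.

### 2.3 Construction of Path Models

Suppose $G$ has at most $d$ parents per variable and no clique of more than $\omega$ variables. Either restriction can be made vacuous. Put

$$Q=\sum_{s<\omega}\binom ds\le\min(2^d,\;p^{\,\omega-1}).$$

Fix a threshold $\lambda$. Call $u,v\in W$ **linked in $W$** if their sample partial correlation, given the rest of $W$, exceeds $\lambda$ in absolute value.

**Sink Removal Algorithm.** Start with $W=V$, and repeat the following steps until $W$ is empty.

1. For each $v\in W$, let $C(v)$ consist of $v$ and the variables linked to it in $W$.
2. Say that $v$ *passes* if $|C(v)|\le d+1$ and, for every $T\subseteq C(v)\setminus\{v\}$ with $|T|<\omega$, all pairs in $C(v)\setminus T$ are linked in $C(v)\setminus T$.
3. Take the first $v$ that passes, in a fixed listing of $V$. Give it the parents $C(v)\setminus\{v\}$ and remove it from $W$. If no variable passes, report failure.

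Given the sample covariance matrix, this takes $Q\,\mathrm{poly}(p)$ arithmetic operations.

**Theorem 3:** Suppose the prior is $L$-regular, $\lambda=(pL)^{-6}/Q$, and $N\ge p^{15}L^{12}Q^2$. Then the Sink Removal Algorithm returns a graph equivalent to $G$ with probability $1-O(1/p)$.

For arbitrary $G$, the same guarantee holds for two other procedures:

1. with $Q=2^p$, for the equivalence class found by the Path Model Construction Algorithm using threshold $\lambda$;
2. with $Q=1$ and a known time order, for testing each variable against each predecessor given its other predecessors.

**Corollary:** Let $N^*(p,d)$ be the least sample size at which one procedure recovers the equivalence class with probability at least $2/3$, for every graph with at most $d$ parents per variable and every $p^2$-regular prior. For large $p$, uniformly in $1\le d<p$,

$$\log N^*(p,d)=d\log4+O(\log p).$$

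The same formula holds if only the Wishart prior is considered.

This follows from Theorems 1 and 3, the lower bound being trivial for bounded $d$. In this setting, then, polynomially many observations suffice if and only if $d=O(\log p)$. When the graph is unrestricted, the 1990 algorithm is optimal in sample size up to a polynomial factor. Knowledge of the time order saves an exponential factor.

### 2.4 Underfitting by Exhaustive Search

**Theorem 4:** Let $G$ be complete, with the Wishart prior. Fix $c>0$, and judge a partial correlation to vanish when its sample value is at most $c/\sqrt N$ in absolute value. With probability tending to one as $p\to\infty$, the first step of the Path Model Construction Algorithm returns:

1. the empty graph, if $p^4\le N\le4^p/p^{73}$;
2. the complete graph, if $N\ge4^p\,p^{39}$.

For these sample sizes, Fisher's test at a fixed level lies between two such rules, so the theorem covers it. The whole graph therefore disappears once $p$ is somewhat larger than $\frac12\log_2N$, even though the data are exactly normal. The result is asymptotic and does not establish what happened with the recruiter data.

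Having few parents does not protect the exhaustive search.

**Theorem 5:** Let $G$ consist of an edge $i\to j$ and $p-2$ common children of $i$ and $j$, with the Wishart prior. For each $\delta\in(0,\frac12)$ there is $c>0$ with the following property. If $N\le e^{cp}$ and every test has size at most $\delta$, the first step of the Path Model Construction Algorithm omits the edge $i-j$ with probability at least $1-2\delta-o(1)$.

Here $d=2$, so the Sink Removal Algorithm needs only polynomially many observations.

## 3. Open Questions

1. With clique size $\omega$ and no bound on the number of parents, our lower bound is $4^\omega/\omega^{13}$ for large $\omega$, and our upper bound is $p^{2\omega+O(1)}$. We do not know whether $4^\omega\,\mathrm{poly}(p)$ observations suffice.
2. The lower bounds remain valid for any larger class of models containing ours. We have no matching upper bound when latent variables and tetrad constraints are allowed.
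3. The correct powers of $p$ are unknown.

# TECHNICAL APPENDIX

## A.1 Preliminaries

Write $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Two graphs are equivalent if and only if they have the same adjacencies and unshielded colliders (Verma 1990). An edge $u\to v$ is **covered** if $\mathrm{pa}(v)=\mathrm{fa}(u)$. Reversing a covered edge gives an equivalent graph (Chickering 1995).

Suppose $K$ is the Gram matrix of vectors $g_v$. Let $P_T$ be the orthogonal projection onto the complement of $\mathrm{span}\{g_t:t\in T\}$, and put $W=V\setminus T$. By the Schur complement formula, $(\Sigma_{WW})^{-1}$ is the Gram matrix of the vectors $P_Tg_v$. Hence

$$\rho_{uv\cdot W\setminus\{u,v\}}=-\frac{g_u\cdot P_Tg_v}{|P_Tg_u|\,|P_Tg_v|}.\tag{1}$$

**Lemma 1:** Under the Wishart prior on any graph, $E\,\Sigma_{vv}=1/(\nu-2)\le1$. The prior is $p^2$-regular for large $p$.

*Proof.* If $v$ has $k$ parents, induction in time order gives

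$$E\,\Sigma_{vv}=\frac{1+k/(\nu-2)}{\nu+k-2}=\frac1{\nu-2}.$$

By Markov's inequality, some $\Sigma_{vv}$ exceeds $p^2$ with probability at most $1/p$. Each $K_{vv}$ is chi-square with at most $\nu+p-1$ degrees of freedom, so it exceeds $p^2$ with exponentially small probability. ∎

**Complete graphs.** Put $\alpha=\nu+p-1$, and let the $g_v$ be independent standard normal vectors in $\mathbb R^\alpha$. Fix any time order and apply Gram–Schmidt orthogonalization from the last vector to the first. By Bartlett's decomposition, the resulting triangular matrix $\Xi$ has the Wishart prior of the complete graph with that order. If $T$ is the set of variables after $j$, and $i$ precedes $j$, then

$$\xi_{jj}=|P_Tg_j|,\qquad \xi_{ji}=g_i\cdot\ell_T,\qquad\text{where }\ \ell_T=\frac{P_Tg_j}{|P_Tg_j|}.\tag{2}$$

All orders give the same matrix $K$.

## A.2 The Lower Bounds

### A.2.1 Replacing a Missing Edge by a Very Weak One

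For $0<\varepsilon\le1$, let $\pi_\varepsilon=P(|N(0,1)|\le\varepsilon)$, so that $\pi_\varepsilon\ge\varepsilon/3$. In the notation of (2), define

$$b_T=\frac{\gamma}{|P_Tg_j|},\qquad f_{i,T}=\frac{b_T\,\mathbf 1\{|g_i\cdot\ell_T|\le\varepsilon\}}{\pi_\varepsilon},$$

where $\gamma$ is chosen so that $Eb_T=1$. Jensen's inequality gives $\gamma\le\sqrt\alpha$.

**Lemma 2:** Obtain $G$ from a complete graph by deleting $m$ edges $i\to j$, each joining consecutive variables. Draw the vectors $g_v$ with density $\prod f_{i,T}$ relative to their standard normal law, with one factor for each deleted edge. The law of the resulting sample is within total variation distance $\varepsilon\sqrt{mN}/2$ of its law under $G$ with the Wishart prior.

*Proof.* By (2), the factors reweight distinct independent entries of $\Xi$. The factor $b_T$ lowers the degrees of freedom of $\xi_{jj}$ by one. So $\Xi$ has the Wishart prior of $G$, except that each deleted coefficient lies in $[-\varepsilon,\varepsilon]$ instead of being zero.

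Couple the two priors by giving all other parameters the same values. The Kullback–Leibler divergence from the model with zeros to the other model is $\frac12\sum\xi_{ji}^2\Sigma_{ii}$ per observation, where $\Sigma$ belongs to the model with zeros. Apply Lemma 1 and Pinsker's inequality. ∎

### A.2.2 Angles Between Residuals

Let $U$ be a set of $n\ge2$ variables other than $j$. Choose $T,T'$ independently and uniformly among its subsets of size $\lfloor n/2\rfloor$. We allow one fixed set outside $U\cup\{j\}$ to be added to both. Let $t=|T'\setminus T|$, and let $\theta$ be the angle between $\ell_T$ and $\ell_{T'}$.

**Lemma 3:**

1. $P(t\le2)\le n^52^{-n}$.
2. For fixed $T,T'$ with $t\ge3$, we have $E\sin^{-2}\theta\le\alpha/(t-2)$.
3. If $i\notin T\cup T'\cup\{j\}$, then given all vectors other than $g_i$,
$$P(|g_i\cdot\ell_T|\le\varepsilon,\ |g_i\cdot\ell_{T'}|\le\varepsilon)\le\min(\varepsilon,\ \varepsilon^2/\sin\theta).$$

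*Proof.* There are at least $2^n/(n+1)$ choices of $T'$. At most $1+n^2/4+n^4/64$ of them have $t\le2$. This proves the first part.

The span of $\{g_x:x\in T'\setminus T\}$ is orthogonal to $\ell_{T'}$ and independent of $\ell_T$. So $\sin^2\theta$ is at least the squared length of the projection of $\ell_T$ on a uniformly random $t$-dimensional subspace. That squared length has the $\mathrm{Beta}(t/2,(\alpha-t)/2)$ law, and its reciprocal has mean $(\alpha-2)/(t-2)$.

The third part follows because the univariate normal density is at most $(2\pi)^{-1/2}$, and the bivariate density is at most $1/(2\pi\sin\theta)$. ∎

### A.2.3 Proof of Theorem 1

Leave all but $d+1$ variables isolated. The isolated variables have the same law under every graph considered, so we may ignore them and take $\alpha=\nu+d$.

Divide the $d+1$ variables into $A$, $B$, a variable $j$, a set $I$ of size $k=\lceil\log_2d\rceil$, and a set $U$ of size $n=d-2-k$. Choose $i\in I$. Let $T$ consist of $B$ and $\lfloor n/2\rfloor$ members of $U$. Let $S$ contain the variables outside $T\cup\{i,j\}$, so $A\in S$.

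Order the variables as $S,i,j,T$, and include every forward edge except $i\to j$. These graphs form $\mathcal A$. Exchanging $A$ and $B$ gives $\mathcal B$.

Every graph equivalent to such a member of $\mathcal A$ contains $i\to B\leftarrow j$. If it contained $B\to A$, acyclicity would force $i\to A\leftarrow j$, which is a new unshielded collider. This proves part 1.

For part 2, take $\varepsilon=n^52^{-n}\le8d^62^{-d}$. Then $\varepsilon\sqrt N\le8d^{-1/2}$. Let $F_i$ be the average of $f_{i,T}$ over $T$, and let $\bar F$ be the average of $F_i$ over $i\in I$. The function $\bar F$ is the density of the reweighted mixture relative to the standard normal law, which is the law for the complete graph. By Lemma 2, it suffices to show that $\operatorname{Var}\bar F=O(1/k)$ under that law.

Each $|P_Tg_j|^2$ is chi-square with at least $n/2$ degrees of freedom. Hence $\operatorname{Var}b_T=O(1/d)$ and $Eb_T^4=O(1)$.

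No set $T$ meets $I$. Given the vectors outside $I$, the $F_i$ are therefore independent and identically distributed, and their mean is the average of the $b_T$. It follows that

$$\operatorname{Var}\bar F\le O(1/d)+\frac{EF_i^2}{k}.$$

By Lemma 3 and the Cauchy–Schwarz inequality,

$$EF_i^2\le9\,E\!\left[b_Tb_{T'}\min\!\left(\frac1\varepsilon,\frac1{\sin\theta}\right)\right]
=O\!\left(\frac{n^52^{-n}}\varepsilon+\Big(E\Big[\frac{\alpha}{t-2};\,t\ge3\Big]\Big)^{1/2}\right).$$

The first term in the last bracket is 1. The variable $t$ is hypergeometric, with mean $n/4+O(1)$ and variance $O(n)$. Thus $P(t<n/8)=O(1/n)$. Since $\alpha=O(n)$, the second term is $O(1)$ as well. The same proof applies to $\mathcal B$. ∎

### A.2.4 Proof of Theorem 2

Fix $m$ disjoint pairs $(i_1,j_1),\dots,(i_m,j_m)$, in that time order. Put each remaining variable in one of the $m+1$ gaps before, between or after the pairs. Include every forward edge except the edges $i_s\to j_s$. Different placements give different unshielded colliders, so we obtain $M=(m+1)^{p-2m}$ inequivalent graphs.

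Apply Lemma 2 with $\varepsilon=1/(p\sqrt N)$. This changes each success probability by at most $p^{-1/2}$. Under the reweighted law, every $\xi_{j_sj_s}$ is at least $1/p$ except with probability $O(p^{-2})$, since it has at least three degrees of freedom. On that event the density is at most $D=(3p^2\sqrt{\alpha N})^m$.

Let $P_0$ be the law under the complete graph. For each $G$ in the family,

$$P_G(\text{output is equivalent to }G)\le O(p^{-1/2})+D\,P_0(\text{output is equivalent to }G).$$

The events on the right are disjoint. The average success probability is therefore at most $O(p^{-1/2})+D/M$. The bound on $N$ gives $(D/M)^{1/m}\le3\sqrt\alpha/p=O(p^{-1/2})$. ∎

## A.3 The Upper Bound

### A.3.1 Partial Correlations Within a Family

A dependence carried only by long paths can be exponentially small. The algorithms rely on dependences of a more local kind.

**Definition.** A triple $(u,v,W)$ is **local** if $u\ne v$ and there is a variable $w$ with $u,v\in\mathrm{fa}(w)$ and $u,v,w\in W$.

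Let $\mathcal E$ be the event that all diagonal entries of $\Sigma$ and $K$ are at most $L$.

**Lemma 4:** Suppose the prior is $L$-regular and $x=4pL^5\lambda\le1/4$. For every local triple,

$$P\big(\mathcal E\text{ and }|\rho_{uv\cdot W\setminus\{u,v\}}|\le2\lambda\big)\le4x\log(1/x).$$

*Proof.* Label the pair so that $u$ is a parent of $w$. In (1), take the vectors $g_v$ to be the columns of $\Xi$, and write $\Pi=P_{V\setminus W}$. On the event in question, $F=g_u\cdot\Pi g_v$ satisfies $|F|\le2\lambda L$.

The quantity $F$ is affine in $\xi_{wu}$, with slope

$$\sigma=\Pi_{wv}\xi_{vv}+\sum_{c\in\mathrm{ch}(v)}\Pi_{wc}\xi_{cv}.$$

Given all other parameters, the probability that $|F|\le2\lambda L$ is at most $4\lambda L^2/|\sigma|$.

Row $w$ of $\Xi^{-1}$ is orthogonal to every column of $\Xi$ other than $g_w$. Its squared length is $\Sigma_{ww}$, and its $w$-th entry is $1/\xi_{ww}$. Since $w\in W$,

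$$\Pi_{ww}\ge\frac1{\xi_{ww}^2\Sigma_{ww}}.\tag{3}$$

Condition on the diagonal of $\Xi$ and on the columns outside $W$. This fixes $\Pi$, and hence $\kappa=\max_{c\in\mathrm{ch}(v)}|\Pi_{wc}|$, where an empty maximum is zero.

*Case 1: $\kappa>1/(2pL^2)$.* Then $\sigma$ has density at most $2pL^3$. Therefore

$$E\min\Big(1,\frac{4\lambda L^2}{|\sigma|}\Big)\le\int_{-1/2}^{1/2}\min\Big(1,\frac{2x}{|s|}\Big)\,ds\le4x\log(1/x).$$

*Case 2: $\kappa\le1/(2pL^2)$.* On $\mathcal E$, every entry of $\Xi$ is at most $\sqrt L$ in absolute value, and (3) gives $\Pi_{ww}\ge L^{-2}>\kappa$. So $w$ is not a child of $v$, which means that $v=w$. Using (3) again,

$$\sigma\ge L^{-3/2}-p\kappa\sqrt L\ge\tfrac12L^{-3/2}.$$

The event $\sigma\ge\frac12L^{-3/2}$ does not involve $\xi_{wu}$. The probability we seek is thus at most $8\lambda L^{7/2}\le4x\log(1/x)$. ∎

### A.3.2 Sampling Error

**Lemma 5:** Let $\lambda\le1$. Except with probability $16p(p+1)/(N\lambda^2)$, all sample partial correlations are within $\lambda$ of their population values.

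*Proof.* Let $\hat\Sigma$ be the sample covariance about the known mean, and put $\Psi=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Then $E\|\Psi-I\|_F^2=p(p+1)/N$. With $\eta=\lambda/4$, outside an event of the stated probability we have

$$(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma.$$

These inequalities pass to principal submatrices and Schur complements. Rescale a $2\times2$ conditional covariance matrix to have unit diagonal. Each entry of its sample version then differs by at most $\eta$. The correlations differ by at most $2\eta/(1-\eta)\le\lambda$. ∎

### A.3.3 Recognizing a Sink

In the next lemma, “linked” is interpreted by d-connection. Thus $C(v)$ is $v$ together with its Markov blanket.

**Lemma 6:** Consider a graph with at most $d$ parents per variable and clique size at most $\omega$. Every sink passes. If $v$ passes and its children in time order are $c_1,\dots,c_k$, then

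$$\mathrm{fa}(c_s)=\mathrm{fa}(v)\cup\{c_1,\dots,c_s\}\qquad(1\le s\le k).\tag{4}$$

*Proof.* For a sink $v$, we have $C(v)=\mathrm{fa}(v)$. Every tested pair is either adjacent or has the common child $v$ in its conditioning set. So $v$ passes.

Now suppose $v$ passes. Put $c_0=v$ and $C_s=C(v)\setminus\{c_{s+1},\dots,c_k\}$. We prove $C_s=\mathrm{fa}(c_s)$ by downward induction on $s$.

If this holds for all larger indices, then $v,c_{s+1},\dots,c_k$ form a clique. Hence $k-s<\omega$, and all pairs in $C_s$ are linked in $C_s$.

Let $D_s=\bigcup_{r=0}^s\mathrm{fa}(c_r)$, a subset of $C_s$. For $s=k$ the two sets are equal. For $s<k$, we have $C_s=\mathrm{pa}(c_{s+1})$. Among the variables preceding $c_{s+1}$, the Markov blanket of $v$ is $D_s\setminus\{v\}$. A member of $C_s\setminus D_s$ would therefore not be linked to $v$ in $C_s$. So again $C_s=D_s$.

It follows that $c_s$ is the last member of $C_s$, and that $C_s$ contains all its parents. A nonparent in $C_s$ would not be linked to it. Hence $C_s=\mathrm{fa}(c_s)$, which gives (4). ∎

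By (4), the edges $v\to c_1,\dots,v\to c_k$ can be reversed in turn, each being covered when it is reversed. This makes $v$ a sink with parents $C(v)\setminus\{v\}$, and it changes no edge away from $v$.

### A.3.4 Proof of Theorem 3

First run the algorithm with d-connection in $G$ in place of the tests. We claim that at every stage there is a graph equivalent to $G$ in which:

- no edge enters $W$ from outside;
- the subgraph on $W$ is the same as in $G$;
- each removed variable has the parents assigned to it.

This holds at the start. Lemma 6, applied to the subgraph on $W$, shows that some variable passes. The reversals above are also covered in the whole graph, and they restore the claim after the removal. So this ideal run returns a graph equivalent to $G$.

The ideal run depends only on $G$. Make a list of the following triples from it:

- at each stage, the pairs linked in $W$;
- at each stage, the tests in step 2 for the variable $v$ that is removed.

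There are at most $p^3Q$ triples. Those of the first kind are local, because the pair is adjacent or has a common child in $W$. Those of the second kind are local by (4): two members of $C(v)$ are adjacent or are both parents of $v$, and $v$ belongs to every tested set.

With the stated threshold, $x=4/(p^5LQ)$. Since $Q\le2^p$, Lemma 4 shows that all the listed partial correlations exceed $2\lambda$ in absolute value, except with probability

$$\frac2p+\frac{16\log(p^5LQ)}{p^2L}=O(1/p).$$

Lemma 5 also fails with probability $O(1/p)$. Outside these events, all listed pairs are judged linked and no d-separated pair is judged linked.

The sample run then follows the ideal run. It finds the same sets $C(v)$. A variable that fails in the ideal run still fails, and the variable removed in the ideal run still passes.

For the Path Model Construction Algorithm, list all tests of adjacent pairs, and all tests of the endpoints of an unshielded collider that condition on its middle variable. These are at most $p^22^p$ local triples. Every nonadjacent pair has a d-separating set, and for an unshielded noncollider that set contains the middle variable. The same argument therefore gives the correct adjacencies and colliders.

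With a known time order, the list has one local triple for each edge. All the other tested partial correlations vanish. ∎

## A.4 The Exhaustive Search

### A.4.1 Every Pair Is Almost Separated

**Lemma 7:** Let $G$ be complete, with the Wishart prior, and fix $i\ne j$. With probability $1-O(p^{-3})$, some set $S$ satisfies $|\rho_{ij\cdot S}|\le p^{36}2^{-p}$.

We use three standard facts. The $H_r$ are the orthonormal Hermite polynomials for the standard normal law.

- If $Z,Z'$ are jointly standard normal with correlation $\tau$, then $E\,H_r(Z)H_s(Z')=\tau^r\mathbf 1\{r=s\}$.
- $|H_r(x)|\le e^{x^2/4}$ (Indritz 1961).
- A polynomial $R$ of degree at most $k$ in normal variables satisfies $\|R\|_q\le(q-1)^{k/2}\|R\|_2$ for $q\ge2$. This is hypercontractivity (Janson 1997, Chapter 5).

*Proof.* Use Section A.2.2 with $U=V\setminus\{i,j\}$, and put $\varepsilon=p^{35}2^{-p}$. Every $|P_Tg_i|$ is at least the distance from $g_i$ to the span of all the other vectors. This distance has the $\chi_\nu$ law, so it is at least $1/p$ with probability $1-O(p^{-3})$. By (1), it is enough to find $T$ with $|g_i\cdot\ell_T|\le\varepsilon$.

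Call a quantity *negligible* if it is smaller than every fixed negative power of $p$ for large $p$.

*Step 1: Most pairs of residuals make the same angle.* By Hoeffding's inequality, $|T\cap T'|=p/4+O(p^{0.6})$ outside an event of negligible probability. Project away from the vectors indexed by $T\cap T'$, and let $h$ be the direction of the projected $g_j$.

In the remaining space, of dimension about $3p/4$, the ranges of $P_T$ and $P_{T'}$ are independent uniform subspaces of dimension about $p/2$. Hence

$$\ell_T=\sqrt\beta\,h+\sqrt{1-\beta}\,\zeta,\qquad \ell_{T'}=\sqrt{\beta'}\,h+\sqrt{1-\beta'}\,\zeta'.$$

Here $\zeta,\zeta'$ are independent uniform unit vectors orthogonal to $h$. The variables $\beta,\beta'$ have beta laws with parameters of order $p$ and mean $2/3+O(p^{-0.4})$.

Call $(T,T')$ *ordinary* if $|\ell_T\cdot\ell_{T'}-2/3|\le p^{-1/3}$. Chi-square tail bounds show that a random pair fails to be ordinary with negligible probability.

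*Step 2: Remove the common direction.* Call $T$ *typical* if $(T,T')$ is ordinary for all but a fraction $1/p$ of the sets $T'$. By Markov's inequality, outside an event of negligible probability, all but a fraction $1/p$ of the sets are typical. Restrict attention to that case.

Let $\bar\ell$ be the average of all the $\ell_T$, and put $e=\bar\ell/|\bar\ell|$. Both $|\bar\ell|^2$ and, for typical $T$, $\ell_T\cdot\bar\ell$ equal $2/3+O(p^{-1/3})$. For typical $T$ we may therefore write

$$\ell_T=c_Te+s_Ty_T,\qquad c_T=\sqrt{2/3}+O(p^{-1/3}),\quad s_T=\sqrt{1/3}+O(p^{-1/3}),$$

where $y_T$ is a unit vector orthogonal to $e$. For an ordinary pair of typical sets, $\tau_{TT'}=y_T\cdot y_{T'}=O(p^{-1/3})$.

Condition on all vectors other than $g_i$, and on $z=g_i\cdot e$. At a cost of $O(p^{-4})$ in probability, assume $|z|\le3\sqrt{\log p}$.

The variables $Z_T=g_i\cdot y_T$ are still standard normal. The event $|g_i\cdot\ell_T|\le\varepsilon$ says that $Z_T$ lies in an interval $J_T$. For large $p$, this interval has length at least $2\varepsilon$ and lies within $5\sqrt{\log p}$ of zero. Its conditional probability is thus at least $\varepsilon p^{-13}$.

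Let $\phi_T$ be the indicator of this event divided by its conditional probability. Let $Y$ be the average of $\phi_T$ over the typical sets. We show that $Y=0$ with probability $O(p^{-4})$.

*Step 3: Low degrees.* Expand $\phi_T=\sum_ra_{T,r}H_r(Z_T)$. The coefficient $a_{T,r}$ is a weighted average of $H_r$ over $J_T$. Thus $a_{T,0}=1$, every $|a_{T,r}|$ is at most $p^7$, and $a_{T,r}=O((\log p)^{r/2})$ for fixed $r$.

Write $Y=1+Y_1+Y_2$, where $Y_1$ collects the degrees $1\le r\le53$. The second moment of $Y_1$ is the average, over pairs of typical sets, of

$$\sum_{r=1}^{53}a_{T,r}a_{T',r}\tau_{TT'}^{\,r}.$$

Only a fraction $O(1/p)$ of these pairs are not ordinary, so $EY_1^2=O(p^{-1/4})$. Hypercontractivity with $q=32$ gives $P(|Y_1|\ge\frac12)=O(p^{-4})$.

*Step 4: High degrees.* In the corresponding average for $EY_2^2$, the term for an ordinary pair is at most

$$p^{14}\sum_{r\ge54}|\tau_{TT'}|^r=O(p^{-4}).$$

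The term for any other pair is at most $E\phi_T\phi_{T'}+O((\log p)^{53})$. The product $\phi_T\phi_{T'}$ is at most $p^{26}\varepsilon^{-2}$ times the indicator that both events occur.

Now average over $z$ and the other vectors, keeping only the cases retained in Step 2. By Lemma 3 and the Cauchy–Schwarz inequality, the pairs that are not ordinary contribute at most

$$O(p^{26})\left(\frac{p^52^{-p}}\varepsilon+\sqrt{\alpha\,P((T,T')\text{ is not ordinary})}\right)+\text{negligible}=O(p^{-4}).$$

So $|Y_2|\ge\frac12$ also has probability $O(p^{-4})$. If $Y=0$, then $|Y_1|\ge\frac12$ or $|Y_2|\ge\frac12$. This proves the lemma. ∎

### A.4.2 Proof of Theorem 4

By Lemma 7, with probability $1-O(1/p)$ every pair has a population partial correlation of absolute value at most $p^{36}2^{-p}$. We transfer this statement to the sample.

The matrix $\Psi$ of Lemma 5 is independent of $K$, and $\hat\Sigma^{-1}=K^{1/2}\Psi^{-1}K^{1/2}$. This matrix has the same eigenvalues as $\Psi^{-1/2}K\Psi^{-1/2}$. Both have orthogonally invariant laws, so their laws are equal.

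Given $\Psi$, the latter matrix is Wishart with $\alpha$ degrees of freedom and scale $\Psi^{-1}$. The divergence from the law of $K$ to this law is $\frac\alpha2(\operatorname{tr}\Psi-p-\log\det\Psi)$.

The determinant of $\Psi$ is a product of variables $\chi^2_{N-s}/N$ for $0\le s<p$, and $E\log\chi^2_n\ge\log(n-2)$. The expected divergence is therefore $O(\alpha p^2/N)$. For $N\ge p^4$, the laws of $\hat\Sigma$ and $\Sigma$ differ by $O(p^{-1/2})$ in total variation.

If also $N\le4^p/p^{73}$, then $p^{36}2^{-p}\le c/\sqrt N$ for large $p$. Every edge is removed, which proves part 1.

For part 2, every triple is local in a complete graph. Apply Lemmas 4 and 5 as in Section A.3.4, with $L=p^2$ and $Q=2^p$. With probability tending to one, all sample partial correlations exceed $\lambda=p^{-18}2^{-p}$ in absolute value. When $N\ge4^pp^{39}$ and $p$ is large, $\lambda>c/\sqrt N$. ∎

### A.4.3 Proof of Theorem 5

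We use a theorem of Lueker (1998). There is $c_0>0$ such that, with probability tending to one, every point of $[-\frac12,\frac12]$ is within $e^{-c_0n}$ of a subset sum of $n$ independent uniform variables on $[-1,1]$.

For a set $S$ of children, the $(i,j)$ entry of the precision matrix of $S\cup\{i,j\}$ is

$$\xi_{jj}\xi_{ji}+\sum_{v\in S}\xi_{vi}\xi_{vj}.\tag{5}$$

Choose $R$ so that $P(|\xi_{jj}\xi_{ji}|>R/2)\le\delta$. The summands are independent, and their density is bounded below on $[-R,R]$. Their law is thus a mixture with a uniform component of fixed positive weight. With probability tending to one, a fixed positive fraction of them come from this component.

By Lueker's theorem there is $c_1>0$ such that, with probability at least $1-\delta-o(1)$, some $S$ makes (5) at most $e^{-c_1p}$ in absolute value. This set depends only on the parameters.

Changing $\xi_{ji}$ by at most $e^{-c_1p}/\xi_{jj}$ makes (5) exactly zero. As in Lemma 2, this changes the law of the sample by at most $e^{-c_1p}\sqrt{N\Sigma_{ii}}/\xi_{jj}$ in total variation. That quantity tends to zero in probability when $N\le e^{c_1p}$. So the test for $S$ accepts independence with overall probability at least $1-2\delta-o(1)$, and the edge is omitted. ∎

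## References

Borgs, C., Chayes, J., and Pittel, B., “Phase Transition and Finite-Size Scaling for the Integer Partitioning Problem,” *Random Structures and Algorithms*, 19, 2001.

Chickering, D. M., “A Transformational Characterization of Equivalent Bayesian Network Structures,” *Proceedings of UAI*, 1995.

Franquesa Monés, M., Zhang, J., and Uhler, C., “On the Number of Conditional Independence Tests in Constraint-Based Causal Discovery,” preprint, 2026.

Gao, M., Tai, W. M., and Aragam, B., “Optimal Estimation of Gaussian DAG Models,” *Proceedings of AISTATS*, 2022.

Geiger, D., and Heckerman, D., “Parameter Priors for Directed Acyclic Graphical Models and the Characterization of Several Probability Distributions,” *Annals of Statistics*, 30, 2002.

Ghoshal, A., and Honorio, J., “Information-Theoretic Limits of Bayesian Network Structure Learning,” *Proceedings of AISTATS*, 2017.

Harviainen, J., Parviainen, P., and Sharma, V. S., “Learning Bayesian and Markov Networks with an Unreliable Oracle,” arXiv:2603.09563, 2026.

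Indritz, J., “An Inequality for Hermite Polynomials,” *Proceedings of the American Mathematical Society*, 12, 1961.

Janson, S., *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

Kalisch, M., and Bühlmann, P., “Estimating High-Dimensional Directed Acyclic Graphs with the PC-Algorithm,” *Journal of Machine Learning Research*, 8, 2007.

Karmarkar, N., Karp, R., Lueker, G., and Odlyzko, A., “Probabilistic Analysis of Optimum Partitioning,” *Journal of Applied Probability*, 23, 1986.

Lueker, G., “Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems,” *Random Structures and Algorithms*, 12, 1998.

Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N., “A Recursive Markov Boundary-Based Approach to Causal Structure Learning,” *KDD Workshop on Causal Discovery*, 2021.

Raskutti, G., and Uhler, C., “Learning Directed Acyclic Graph Models Based on Sparsest Permutations,” *Stat*, 7, 2018.

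Robins, J., Scheines, R., Spirtes, P., and Wasserman, L., “Uniform Consistency in Causal Inference,” *Biometrika*, 90, 2003.

Spirtes, P., Glymour, C., Scheines, R., and Sorensen, S., *Using Artificial Intelligence to Aid in the Development of Causal Models*, Final Report, Contract N00014-89-J-1964, Carnegie Mellon University, 1990.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B., “Geometry of the Faithfulness Assumption in Causal Inference,” *Annals of Statistics*, 41, 2013.

van de Geer, S., and Bühlmann, P., “$\ell_0$-Penalized Maximum Likelihood for Sparse Directed Acyclic Graphs,” *Annals of Statistics*, 41, 2013.

Verma, T., and Pearl, J., “Equivalence and Synthesis of Causal Models,” *Proceedings of UAI*, 1990.

Zhang, Jiaqi, Shiragur, K., and Uhler, C., “Membership Testing in Markov Equivalence Classes via Independence Queries,” *Proceedings of AISTATS*, 2024.

Zhang, Jiji, and Spirtes, P., “Strong Faithfulness and Uniform Consistency in Causal Inference,” *Proceedings of UAI*, 2003.
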